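# Exact Lifted Sampling for Degree-Stable Universal Sentences, with Applications to Transitivity and Forbidden Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model sampling asks for a random model of a fixed sentence on $n$ elements, drawn with probability proportional to its weight. For two-variable logic with counting, it can be solved in time polynomial in $n$ by algorithms built on exact model counting. Transitivity needs three variables, and no polynomial-time exact counter is known for it. We show that exact sampling can do without such a counter.

Our sampler runs in expected polynomial time for every universal sentence over unary and binary predicates, with any number of variables, that meets an extremal condition called degree stability. We verify this condition for two-variable Markov logic networks with quantifier-free soft formulas and one of two hard axioms. For the axiom that a graph has no $q$-clique, it holds on an open set containing almost all weights. For transitivity, the same is true within the region given by one explicit condition per 1-type. For the two axioms on their own, the sampler works for every positive rational weight. In each case we also obtain a fully polynomial randomized approximation scheme for the weighted model count.

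## 1. Introduction

Fix a first-order sentence and a weighting of its facts. Weighted first-order model counting (WFOMC) computes the total weight of the models on $n$ elements. Weighted first-order model sampling (WFOMS) draws one model in proportion to its weight. An algorithm for either problem is *lifted* if it takes time polynomial in $n$. The two problems capture inference and simulation in Markov logic networks (MLNs) [25], and many combinatorial generation tasks.

Wang, Pu, Wang and Kuželka [31] gave a lifted sampler for $\mathbf C^2$, two-variable logic with counting quantifiers, matching the counting result of [19]. Their sampler removes one element at a time and obtains each probability from an exact counter. They asked whether this *domain recursion* can reach more expressive languages.

A basic constraint beyond two variables is transitivity,

$$\forall x\forall y\forall z:\ E(x,y)\land E(y,z)\Rightarrow E(x,z).$$

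Beame et al. [6] list its counting complexity as an open problem. In applications it comes together with soft rules such as $E(x,y)\land sm(x)\Rightarrow sm(y)$. Since no lifted exact counter is available, a sampler for such a network must work on a different principle.

We give such a sampler. Throughout, *sampling liftable* means that models can be drawn from exactly the required distribution in expected polynomial time, for a fixed sentence and fixed rational weights. We prove the following.

- **A general criterion (Theorem 1).** Every degree-stable universal sentence over unary and binary predicates is sampling liftable. Degree stability is an extremal condition in the style of the Andrásfai–Erdős–Sós theorem [4]. It does not restrict the number of variables.
- **Markov logic with a hard axiom (Theorem 2).** Two-variable MLNs with quantifier-free soft formulas and a $K_q$-freeness axiom are degree-stable on an open set of weights of full measure. With the transitivity axiom, the same holds within the region defined by condition (C) of Section 4. That condition concerns only pairs of elements with the same 1-type.
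- **The axioms alone (Theorem 3).** Transitivity and $K_q$-freeness are sampling liftable for every positive rational weight.

Knowing what typical models look like is not enough for exact sampling, because every rare model must also receive its correct probability. Our main lemma therefore concerns *every* large model of a degree-stable sentence. Either the model has a two-variable description that can be found efficiently, or the facts about one of its elements can be compressed, given boundedly many other elements. The first case is handled by a two-variable sampler. The second is handled by domain recursion, where the compression pays for rejection.

Section 2 fixes the definitions. Sections 3, 4 and 5 prove the three theorems. Section 6 discusses related work, and Section 7 lists the limits of the results.

## 2. Preliminaries

### 2.1. Types and Weights

Vocabularies are finite and contain only unary and binary predicates. In a structure $G$, the *1-type* $G(v)$ lists the literals true of the element $v$. For $u\ne v$, the *2-type* $G(u,v)$ lists the literals true of the pair, including both 1-types. We write $\Pi$ for the set of 2-types.

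A *weighting* $w$ gives a positive number to each 1-type and 2-type, and is invariant under swapping the ends of a 2-type. Put

$$w(G)=\prod_v w(G(v))\prod_{\{u,v\}}w(G(u,v)),\qquad w(A)=\sum_{\pi\in A}w(\pi)\quad(A\subseteq\Pi).$$

This includes the symmetric predicate weights of [31], after literals of weight zero have been forbidden by the sentence. Weights are rational in algorithmic statements and may be real elsewhere.

Let $\mathcal K$ be the class of finite models of a universal sentence. We use only two facts about it in Section 3: it is closed under isomorphisms and induced substructures, and membership is decidable in polynomial time. Let $Z_n$ be the total weight of its members on $[n]$. WFOMS must output each such $G$ with probability $w(G)/Z_n$.

### 2.2. Boxes and Templates

A *box* $C$ on a finite set gives each element a 1-type, and each pair a nonempty set $C(u,v)$ of 2-types compatible with these 1-types. Swapping $u$ and $v$ swaps the ends of the 2-types. An *instance* chooses one 2-type for each pair. The box is *valid* if all its instances belong to $\mathcal K$.

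The *value* of a pair is $\log w(C(u,v))$. The *degree* of an element is the mean value of the pairs containing it.

A *template* $T$ has finitely many *colors*. Each color has a 1-type, and any two colors $i,j$, possibly equal, have a nonempty set $T_{ij}$ of compatible 2-types, with the same convention on swapping. A *$T$-coloring* of a box is a map $\sigma$ that respects 1-types and satisfies $C(u,v)\subseteq T_{\sigma(u)\sigma(v)}$. If equality always holds, the box is a *blow-up* of $T$. We regard a structure as a box with singleton sets. The template is *sound* if all $T$-colorable structures belong to $\mathcal K$. A template is thus a universal two-variable sentence with auxiliary unary predicates for the colors.

Put $Q_{ij}=\log w(T_{ij})$, and $Q_T(x)=x^{\top}Qx$ for a probability vector $x$ on the colors. A set $J$ of colors is *separating* if the lists $(T_{ij})_{j\in J}$ are different for different colors $i$.

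**Definition 1 (Degree stability).** The pair $(\mathcal K,w)$ is *degree-stable* if there is a nonempty finite family $\mathcal T$ of sound templates such that the following hold, where $\alpha=\max_{T\in\mathcal T}\max_xQ_T(x)$.

1. If $T\in\mathcal T$ and $Q_T(x)=\alpha$, then the support of $x$ is separating.
2. For some $\varepsilon>0$, every sufficiently large valid box with all degrees at least $\alpha-\varepsilon$ is colorable by a member of $\mathcal T$.

The first-order conditions for a maximum give

$$Q_T(x)=\alpha\quad\Longrightarrow\quad (Qx)_i\le\alpha\ \text{ for all } i,\ \text{ with equality if } x_i>0.\tag{1}$$

By compactness and the first condition, there is $\delta_0>0$ such that

$$Q_T(x)\ge\alpha-\delta_0\quad\Longrightarrow\quad\{j:x_j\ge\delta_0\}\ \text{ is separating}.\tag{2}$$

A small change of $w$ changes $\alpha$, all degrees and all $Q_T(x)$ by uniformly small amounts. Together with (2), this shows that **the degree-stable weightings form an open set**.

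### 2.3. Two Standard Tools

**Proposition 1 (Alon and Shapira [3]).** *For all $d$ and $\delta>0$ there is $t_1$ with the following property. Consider $n$ variables with $d$ possible values and a constraint on each pair. If every assignment violates at least $\delta n^2$ constraints, then for $t_1\le t\le n$ the constraints on a random $t$-set of variables are unsatisfiable with probability at least $1/2$.*

The next statement is the limit form of the Aldous–Hoover theorem [1, 8].

**Proposition 2.** *Consider finite sets of sizes tending to infinity, whose elements and ordered pairs carry labels from a fixed finite alphabet. There are a subsequence, a probability space $\Omega$ with measurably labelled points, and a measurable family $W(u,v)$ of distributions on the labels of a pair, with the following property. For each $t$, the labels on $t$ random elements converge in law to those obtained by drawing independent $u_1,\dots,u_t\in\Omega$ and labelling the pairs independently according to $W(u_i,u_j)$.*

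## 3. Degree-Stable Sentences are Sampling Liftable

**Theorem 1.** *If $w$ is rational and $(\mathcal K,w)$ is degree-stable, then $(\mathcal K,w)$ is sampling liftable. Moreover, $Z_n$ has a fully polynomial randomized approximation scheme (FPRAS).*

Fix $\mathcal T$, $\alpha$ and $\varepsilon$ from Definition 1. We first introduce the two ways in which the sampler describes a model.

### 3.1. Cheap Elements and Full Colorings

For a distribution $p$ on $\Pi$, let

$$f(p)=\sum_\pi p(\pi)\log\frac{w(\pi)}{p(\pi)}.$$

This function is continuous and concave. Write $w_A$ for the distribution on $A$ proportional to $w$. If $p$ is supported in $A$, then

$$f(p)=\log w(A)-\mathrm{KL}(p\,\|\,w_A).\tag{3}$$

Let $G$ have domain $V$ of size $n$. For $v\in V$ and $Y\subseteq V\setminus\{v\}$, let $p_{v,Y}$ be the distribution of $G(v,y)$ for uniform $y\in Y$. For a partition $\mathcal P$ of $V\setminus\{v\}$, put

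$$\operatorname{rate}(v\mid\mathcal P)=\sum_{Y\in\mathcal P}\frac{|Y|}{n-1}\,f(p_{v,Y}).$$

A partition of $V$ is used in this formula by deleting $v$. By concavity, refining the partition cannot increase the rate.

A set $P$ of *pivots* divides the domain into *$P$-cells*. Each pivot is a cell by itself. The other elements are grouped by their 1-types and their 2-types to the pivots. For $v\notin P$, we write $\operatorname{rate}(v\mid P)$ for the rate with respect to these cells.

**Definition 2.** An element $v$ is *$m$-cheap* if $\operatorname{rate}(v\mid P)\le\alpha-1/m$ for some set $P$ of at most $m$ other elements.

**Definition 3.** A $T$-coloring $\sigma$ of $G$, with $T\in\mathcal T$, is *$\theta$-full* if there is a separating set $J$ with the following property. For every element $v$, every $j\in J$ and every $\pi\in T_{\sigma(v)j}$, at least $\theta n$ elements $y$ of color $j$ have $G(v,y)=\pi$.

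**Example 1.** For triangle-free graphs with unit weights, use the template of bipartite graphs, so that $\alpha=\frac12\log2$. A typical bipartite graph has a full coloring. Now suppose that one side contains an edge $uv$, and that $u$ is adjacent to half of the other side. Then $v$ can be adjacent only to the remaining half. Given $u$ and a few pivots that reveal the sides, the rate of $v$ is at most about $\frac14\log 2$. So $v$ is cheap.

**Lemma 1.** *For fixed $\theta>0$, a structure has $O(1)$ $\theta$-full colorings, and they can be listed in polynomial time.*

*Proof.* A *seed* consists of a template, a separating set $J$, a tuple in $V^s$, and colors for the entries of the tuple. Here $s$ is a large constant. We decode a seed in two rounds.

First, guess that $v$ has color $i$ if, for every $j\in J$, the set of 2-types from $v$ to seed elements of color $j$ is exactly $T_{ij}$. Second, for each $v$ and $j\in J$, collect the 2-types that occur at least $\theta n/2$ times from $v$ to elements with guess $j$. Give $v$ the color whose sets these are, if there is one.

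Let $\sigma$ be $\theta$-full, and color a uniform tuple according to $\sigma$. A given guess is missing or wrong with probability at most $|J||\Pi|(1-\theta)^s\le\theta/8$. So for at least half of the tuples, at most $\theta n/4$ guesses are missing or wrong. For these tuples, the second round recovers $\sigma$ exactly.

There are $O(n^s)$ seeds, and each full coloring is produced by at least $n^s/2$ of them. Decoding all seeds and checking the results proves both claims. ∎

### 3.2. Every Large Model Has a Description

**Lemma 2.** *There are $m$ and $n_0$ such that every $G\in\mathcal K$ with at least $n_0$ elements has an $m$-cheap element or a $(1/m)$-full coloring.*

*Proof.* Otherwise, for every $m$ choose $G=G_m\in\mathcal K$ with $n\ge m^2$ elements and neither property. Asymptotic notation refers to $m\to\infty$, and we pass to subsequences freely. We have

$$\operatorname{rate}(v\mid P)\ge\alpha-o(1)\qquad\text{whenever } v\notin P,\ |P|\le m.\tag{4}$$

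**Step 1: an approximate coloring.** Let $y_1,y_2,\dots$ be independent uniform elements. Put $X_{ij}=G(y_i,y_j)$, with a special symbol if $y_i=y_j$. Let $\kappa_P(y)$ be the $P$-cell of $y$, and consider the conditional entropy

$$F(P)=H\bigl(X_{12}\mid\kappa_P(y_1),\kappa_P(y_2)\bigr).$$

It is bounded and does not increase when pivots are added. Starting from the empty set, add the best set of at most $\sqrt m$ pivots, and repeat $\lfloor\sqrt m/2\rfloor$ times. Some round decreases $F$ by $o(1)$. Hence there is $P$ with $|P|\le m/2$ such that

$$F(P)-F(P\cup Y)=o(1)\qquad\text{for all } |Y|\le\sqrt m.$$

Fix this $P$, and write $\kappa=\kappa_P$.

Fix $t$, and put $K=(\kappa(y_1),\dots,\kappa(y_t))$ and $Y=\{y_3,\dots,y_t\}$. The elements $y_3,\dots,y_t$, together with the $(P\cup Y)$-cells of $y_1$ and $y_2$, determine $K$ and all $X_{ij}$ with $i<j\le t$ other than $X_{12}$. Therefore

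$$H(X_{12}\mid K,\text{ the other }X_{ij})\ \ge\ \mathbb E\,F(P\cup Y)\ \ge\ H(X_{12}\mid K)-o(1).$$

The same holds for every pair. By the chain rule and Pinsker's inequality, with probability $1-o(1)$ over $K$, the conditional law of $(X_{ij})_{i<j\le t}$ is within $o(1)$ in total variation of the product of its marginals.

For cells $a,b$, let $p_{ab}$ be the law of $X_{12}$ given these cells. Fix a small $\eta>0$, and set

$$A(a,b)=\{\pi\in\Pi:p_{ab}(\pi)\ge\eta\}.$$

This set is nonempty unless $a=b$ is a singleton. Consider the box on $y_1,\dots,y_t$ with the sets $A(\kappa(y_i),\kappa(y_j))$. Each instance has probability at least $\eta^{t^2}$ under the product law. So, with probability $1-o(1)$, all instances occur in $G$ and the box is valid.

By (3) and continuity, $\log w(A(a,b))\ge f(p_{ab})-\varepsilon/3$ when $\eta$ is small enough. Here we ignore the special symbol, which contributes $o(1)$ to the next sum. For a cell $a$ that is not a pivot, concavity and (4) give

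$$\sum_b\frac{|b|}{n}\log w(A(a,b))\ \ge\ \frac1{|a|}\sum_{y\in a}\operatorname{rate}(y\mid P)-\frac\varepsilon3-o(1)\ \ge\ \alpha-\frac\varepsilon3-o(1).$$

For every large fixed $t$, Hoeffding's inequality and a union bound show that all degrees of the box are at least $\alpha-\varepsilon$ with probability at least $0.9$. Thus the box is colorable with probability at least $0.8$.

Apply Proposition 1, with the colors of all templates as values. The constraint on $\{y,y'\}$ says that their colors $i,j$ belong to one template $T$ and that $A(\kappa(y),\kappa(y'))\subseteq T_{ij}$. We obtain an assignment with $o(n^2)$ violations.

We can make this assignment constant on cells. Let $z_{ai}n$ be the number of elements of cell $a$ with color $i$, and put $z_a=|a|/n$. Independently for each cell, give the whole cell color $i$ with probability $z_{ai}/z_a$. The expected number of violations between different cells is unchanged. Call $(a,i)$ bad if $A(a,a)\not\subseteq T_{ii}$. Then $\sum_{\rm bad}z_{ai}^2=o(1)$. The expected fraction of violations inside cells is at most $\sum_{\rm bad}z_az_{ai}$, which is $o(1)$ by Cauchy–Schwarz.

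At most $|\Pi|\eta n^2$ pairs have a 2-type outside their set $A$. Letting $\eta$ tend to zero slowly, we get an assignment that is constant on $P$-cells and under which only $o(n^2)$ pairs of $G$ break the coloring rule. All but $o(n)$ elements then use a single template $T$. We may assume that $T$ is fixed and that the color frequencies converge to a vector $x$ with support $J$. After recoloring $o(n)$ elements, we have a partition $\mathcal V=(V_j)_{j\in J}$ into unions of $P$-cells.

All but $o(n)$ elements lie outside $P$ and belong to only $o(n)$ pairs that break the rule. Call them *ordinary*. For ordinary $y\in V_i$,

$$\alpha-o(1)\le\operatorname{rate}(y\mid P)\le\operatorname{rate}(y\mid\mathcal V)\le(Qx)_i+o(1).$$

Hence $Q_T(x)=\alpha$, we have $(Qx)_i=\alpha$ on $J$, and $J$ is separating.

**Step 2: splitting.** For a set $R$ of bounded size, let $\mathcal V[R]$ be the common refinement of $\mathcal V$ and the $R$-cells. We claim that every element $v$ satisfies

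$$\operatorname{rate}(v\mid\mathcal V[R])\ge\alpha-o(1)\qquad\text{for all bounded } R\not\ni v.\tag{5}$$

For $v\notin P$, this is (4) applied to $P\cup R$. Before treating the pivots, we draw a consequence.

A *profile* $A=(A_j)_{j\in J}$ consists of nonempty sets of 2-types, leading from one common 1-type to the 1-types of the colors $j$. Put $d(A)=\sum_jx_j\log w(A_j)$. An element $v$ *fits* $A$ if $G(v,y)\in A_j$ for all but $o(n)$ elements $y$ of each $V_j$.

Suppose that $v$ satisfies (5) and fits a profile with $d(A)\le\alpha$. By (3), any limit of the left side of (5) equals $d(A)$ minus an average of divergences. These divergences must vanish. So for each class $Y\subseteq V_j$ of $\mathcal V[R]$ and each $\pi\in A_j$,

$$|\{y\in Y:G(v,y)=\pi\}|=w_{A_j}(\pi)\,|Y|+o(n).\tag{6}$$

We then say that $v$ *splits*. In particular, an ordinary element of $V_i$ splits with the profile $(T_{ij})_{j\in J}$.

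Now let $v$ be arbitrary. Form $S$ by choosing $s$ ordinary elements other than $v$ from each $V_j$. Apply (6) to these elements one after another. For uniform $y\in V_i$, the 2-types from $y$ to $S$ are asymptotically independent, with laws $w_{T_{ij}}$. Except with a probability that tends to zero as $s\to\infty$, the set of 2-types from $y$ to $S\cap V_j$ is therefore exactly $T_{ij}$ for every $j$. This determines $i$, because $J$ is separating.

Thus $\mathcal V$ differs on an arbitrarily small fraction of the elements from a partition into $|J|$ unions of $S$-cells. For a fixed number of classes, the rate is uniformly continuous under such changes. Applying (4) to $S\cup R$ and letting $s\to\infty$ proves (5).

**Step 3: building valid boxes.** Let $D$ be a bounded list of elements with a fixed induced structure, and give each $v\in D$ a fixed profile $A^v$ with $d(A^v)\ge\alpha$. Assume:

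> (∗) For every $j\in J$ and all choices $\pi_v\in A^v_j$, there are $\Omega(n)$ elements $y\in V_j$ with $G(v,y)=\pi_v$ for all $v\in D$.

Form a box $C_t$ from $D$ and $\lfloor x_jt\rfloor$ new elements of class $j$, for each $j\in J$. Inside $D$, use the 2-types of $G$. Between $v\in D$ and class $j$, use $A_j^v$. Between classes $j$ and $j'$, use $T_{jj'}$.

Every instance of $C_t$ embeds in $G$ for large $m$. To see this, place the new elements one at a time. By (∗), each starts with $\Omega(n)$ candidates. Always choose an ordinary candidate. By (6), each remaining element keeps $\Omega(n)$ candidates. Thus $C_t$ is valid.

For large $t$, all degrees of $C_t$ are at least $\alpha-\varepsilon$, so it has a coloring. Take a subsequence of $t$ along which the template $T'$ and the colors $c(v)$ of $v\in D$ are fixed. Assume also that the fraction of elements with class $j$ and color $l$ converges to $z_{jl}$. Put $x'_l=\sum_jz_{jl}$. Whenever $z_{jl}$ and $z_{j'l'}$ are positive,

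$$T_{jj'}\subseteq T'_{ll'},\qquad A_j^v\subseteq T'_{c(v)l}.\tag{7}$$

The first inclusion gives $\alpha=Q_T(x)\le Q_{T'}(x')\le\alpha$. The second, with (1), gives $\alpha\le d(A^v)\le(Q'x')_{c(v)}\le\alpha$.

Since weights are positive, all inclusions in (7) are equalities, and $d(A^v)=\alpha$. Since the support of $x'$ is separating, $c(v)$ depends only on $A^v$.

**Step 4: an exact coloring.** Take any sequence of elements $v$. Along a subsequence, the distributions $p_{v,V_j}$ converge. Let $A_j$ be the supports of the limits. Then $v$ fits $A$, and $d(A)\ge\alpha$ by (5) and (3). Condition (∗) holds for $D=\{v\}$. Step 3 gives $d(A)=\alpha$, so $v$ splits.

The sequence was arbitrary. Hence, for large $m$, every element $v$ has a profile $A(v)$ with $d(A(v))=\alpha$ for which (6) holds, with error terms uniform in $v$.

Let $D$ contain an ordinary element of each $V_j$. For each triple $(A(u),A(v),G(u,v))$ that occurs in $G$, let it also contain one pair realizing that triple. This is a bounded set, and repeated use of (6) gives (∗). Step 3 assigns a color of $T'$ to each profile. Give every element the color of its profile. By the choice of $D$, this is a $T'$-coloring $\sigma$ of all of $G$.

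Suppose $z_{jl}>0$, and let $y\in V_j$ be ordinary. The equalities (7) give $T'_{\sigma(y)l'}=T'_{ll'}$ for every $l'$ in the support of $x'$. Hence $\sigma(y)=l$, so color $l$ contains all but $o(n)$ elements of $V_j$. By (6) and (7), every $v$ has $\Omega(n)$ such elements for each 2-type in $T'_{\sigma(v)l}$. Thus $\sigma$ is $\theta$-full for a fixed $\theta>0$, a contradiction. ∎

### 3.3. Sampling Algorithm

Fix $m$ and $n_0\ge2$ from Lemma 2. Fix rationals $\theta$ and $\zeta$ with

$$0<\theta\le\min\Bigl\{\frac1m,\ \frac{\delta_0\min_\pi w(\pi)}{2\,w(\Pi)}\Bigr\},\qquad e^{\alpha-1/m}\le\zeta<e^\alpha.$$

**Colored structures.** Let $B_n$ be the sum of $w(G)$ over all triples $(T,\sigma,G)$, where $T\in\mathcal T$ and $\sigma$ is a $T$-coloring of a structure $G$ on $[n]$. As in [30, 31], we can compute $B_n$ and draw a triple with probability $w(G)/B_n$. We enumerate the sizes of the color classes, choose a random partition, and draw the 2-types independently.

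**Adding an element.** Let $H$ be a structure on $n-1$ elements. A *census* over $H$ specifies a set $P$ of at most $m$ pivots, a 1-type for a new element $v$, and the number of times each 2-type occurs from $v$ to each $P$-cell. The number of censuses is bounded by a polynomial $N(n)$.

All extensions with a given census multiply the weight of $H$ by the same factor, and a uniform one is obtained by randomly partitioning the cells. The *mass* $M$ of the census is this factor times the number of extensions. Let $w_1$ be the largest weight of a 1-type, and call the census *light* if $M\le w_1\zeta^{n-1}$.

The entropy bound for multinomial coefficients gives $M\le w_1e^{(n-1)\operatorname{rate}(v\mid P)}$. Hence an $m$-cheap element has a light census.

Define $L_n=nN(n)w_1\zeta^{n-1}$, and

$$U_n=Z_n\quad(n<n_0),\qquad U_n=B_n+L_nU_{n-1}\quad(n\ge n_0).$$

In the algorithm, "first" refers to a fixed lexicographic order.

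> **Algorithm 1.** $\mathsf{Trial}(V)$, where $n=|V|$.
>
> 1. If $n<n_0$, return an exact sample obtained by enumeration.
> 2. With probability $B_n/U_n$, draw a triple $(T,\sigma,G)$. Return $G$ if $(T,\sigma)$ is its first $\theta$-full coloring, and fail if it is not.
> 3. With the remaining probability:
>    - Choose $v\in V$ uniformly and set $H=\mathsf{Trial}(V\setminus\{v\})$. Fail if this call fails.
>    - Choose each light census over $H$ with probability $nM/L_n$. Fail if none is chosen. Let $P$ be its pivot set.
>    - Let $G$ be a uniform extension of $H$ with this census.
>    - Return $G$ if $G\in\mathcal K$, $G$ has no $\theta$-full coloring, and $(v,P)$ is the first pair whose census in $G$ is light. Otherwise fail.

**Lemma 3.** *A trial takes expected polynomial time and returns each $G\in\mathcal K$ on $V$ with probability $w(G)/U_n$. It returns no other structure.*

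*Proof.* There are at most $n$ recursive calls. All numbers are rationals of polynomial length, and all tests take polynomial time by Lemma 1. Soundness and the membership test ensure that every output lies in $\mathcal K$.

We use induction on $n$, the case $n<n_0$ being immediate. If $G$ has a $\theta$-full coloring, only line 2 can return it, and does so with probability $(B_n/U_n)\,w(G)/B_n$. Otherwise $G$ has an $m$-cheap element by Lemma 2, so line 3 accepts exactly one pair $(v,P)$. Since $G-v\in\mathcal K$, the probability of returning $G$ is

$$\frac{L_nU_{n-1}}{U_n}\cdot\frac1n\cdot\frac{w(G-v)}{U_{n-1}}\cdot\frac{n}{L_n}\cdot\frac{w(G)}{w(G-v)}=\frac{w(G)}{U_n}.\qquad∎$$

*Proof of Theorem 1.* By Lemma 3, repeating trials until one succeeds gives an exact sample. We show that the success probability $Z_n/U_n$ is $\Omega(1)$.

The triples with template $T$ and color frequencies $x$ have total weight $\exp(n^2Q_T(x)/2+O(n))$. So a random triple has $Q_T(x)\ge\alpha-o(1)$ with probability $1-o(1)$. By (2), Chernoff's bound and the choice of $\theta$, its coloring is $\theta$-full with probability $1-o(1)$. Lemma 1 now gives $B_n=O(Z_n)$.

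For every $x$, some color $i$ has $(Qx)_i\ge Q_T(x)$. Adding an element of that color shows that $B_n\ge e^{(\alpha-o(1))n}B_{n-1}$. Since $\zeta<e^\alpha$,

$$\frac{U_n}{B_n}=1+\frac{L_nB_{n-1}}{B_n}\cdot\frac{U_{n-1}}{B_{n-1}}\le1+e^{-\Omega(n)}\,\frac{U_{n-1}}{B_{n-1}}.$$

Hence $U_n=O(B_n)=O(Z_n)$.

Finally, multiply $U_n$ by the success frequency in $O(\xi^{-2})$ trials. This estimates $Z_n$ within a factor $1\pm\xi$ with probability at least $3/4$. ∎

## 4. Markov Logic with a Transitivity or Clique Axiom

Consider an MLN with any number of unary predicates and one binary predicate $E$. Its soft formulas are quantifier-free and use two variables. Hard unary formulas may restrict the 1-types to any nonempty set. We add one of two hard axioms:

- **$K_q$-freeness**, for a fixed $q\ge3$: $E$ is a simple undirected graph without a clique on $q$ vertices.
- **Transitivity** of $E$. Allowing only reflexive 1-types gives preorders, and allowing only irreflexive ones gives strict partial orders.

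Further binary predicates that occur only in soft formulas can be summed out pair by pair and sampled afterwards.

The soft formulas define a weighting as in Section 2.1, and every weighting arises in this way. For a pair with 1-types $c,d$, we write its weight as follows.

| Relation on the pair | Weight |
|---|---|
| no arc | $e^{b_{cd}}$ |
| one arc from $c$ to $d$, or an undirected edge | $e^{b_{cd}}\lambda_{cd}$ |
| both arcs (transitivity, $c$ and $d$ reflexive) | $e^{b_{cd}}\rho_{cd}$ |

Here $b$ and $\rho$ are symmetric, and so is $\lambda$ for graphs. For transitivity we require:

> **(C)** For each 1-type $c$, either $\lambda_{cc}^3<(1+\lambda_{cc})^2$, or $c$ is reflexive and $\rho_{cc}>\lambda_{cc}$.

The first alternative says that $\lambda_{cc}<2.147\ldots$. For preorders, the open region (C) contains every weighting in which the two arcs are weighted independently, that is, $\rho_{cd}=\lambda_{cd}\lambda_{dc}$.

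**Theorem 2.** *For $K_q$-freeness, the degree-stable weightings form an open set whose complement has Lebesgue measure zero. For transitivity, the same holds within the region (C). For every rational weighting in these sets, the MLN is sampling liftable and its partition function has an FPRAS.*

We show that optimal boxes converge to finite templates. We then show that, for generic weights, no element or pair can deviate from such a template without loss.

### 4.1. Valid Boxes and Generic Weights

Call an arc of a box *possible* if some instance contains it, and *forced* if every instance does. In a valid box for transitivity, distinct elements $u,v,y$ satisfy

$$u\to v\ \text{ and }\ v\to y\ \text{ possible}\quad\Longrightarrow\quad u\to y\ \text{ forced}.\tag{8}$$

Suppose both directions are possible between $u$ and $v$. Applying (8) twice shows that every other pair $\{u,y\}$ has a singleton set, with the same arcs as $\{v,y\}$. Therefore, apart from at most one exceptional pair per element, every pair has one of four *kinds*.

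| Kind | Allowed relations | Value |
|---|---|---|
| empty | no arc | $b_{cd}$ |
| forced | one given arc | $b_{cd}+\ell_{cd}$ |
| optional | one given arc, or none | $b_{cd}+g_{cd}$ |
| mutual | both arcs | $b_{cd}+r_{cd}$ |

Here $\ell=\log\lambda$, $g=\log(1+\lambda)$ and $r=\log\rho$. By (8), optional pairs form no triangle. Also, an element has optional pairs with at most two members of a chain of forced arcs, at most one in each direction.

For $K_q$-freeness, making a forced edge optional preserves validity and raises its value. So only empty and optional pairs occur in the optimal objects below.

Call a weighting *generic* if its parameters $b_{cd},\ell_{cd},g_{cd},r_{cd}$, with symmetric ones listed once, satisfy no nonzero homogeneous polynomial with integer coefficients.

Almost all weightings are generic. Indeed, $\log(1+e^\ell)$ is transcendental over $\mathbb R(\ell)$, because it is positive and decays exponentially as $\ell\to-\infty$. Each nonzero polynomial thus becomes a nonzero real-analytic function of $(b,\ell,r)$, and its zero set has measure zero. There are countably many polynomials.

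Fix a generic weighting, satisfying (C) in the transitive case. We use genericity only twice. First, the value of a pair determines its kind and its unordered pair of 1-types. Second, the determinants in Lemma 5 do not vanish.

By averaging, the largest mean pair value of a valid box on $t$ elements is nonincreasing in $t$. Let $\alpha$ be its limit. Every sound template has $Q_T(x)\le\alpha$.

Condition (C) provides, for each 1-type $c$, large valid boxes of that 1-type whose mean values tend to a number

$$s_c>b_{cc}+\max(0,\ell_{cc}).\tag{9}$$

To see this, drop the subscripts. Take $h$ equal antichains, with optional arcs from each to the next and forced arcs to all later ones. The limiting mean value is

$$b+\ell\Bigl(1-\frac1h\Bigr)+\frac{2(g-\ell)(h-1)}{h^2}.$$

If $\ell\le0$, then $h=2$ gives (9). If $\ell>0$ and $2g>3\ell$, a large $h$ does. In the remaining case of (C), make all pairs mutual.

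### 4.2. Optimal Limits are Finite Templates

Call a color $i$ *flat* if $T_{ii}$ has the empty kind, and a *clique color* if it has the mutual kind.

**Lemma 4.** *Consider valid boxes whose sizes tend to infinity and whose mean values tend to $\alpha$. There are a subsequence and a sound template $T$ such that, for each $t$, the box on $t$ random elements is a blow-up of $T$ with probability tending to one. Moreover, $Q_T(x)=\alpha$ for a strictly positive $x$, and:*

*(a) each color is flat or a clique color;*

*(b) $2Q_{ij}>Q_{ii}+Q_{jj}$ for $i\ne j$;*

*(c) for transitivity, each flat color has an optional pair with some color.*

We call the templates obtained in this way *optimal*.

*Proof.* Apply Proposition 2, with the sets $C(u,v)$ as labels. Let $A(u,v)$ be the union of the sets in the support of $W(u,v)$, and put $Q(u,v)=\log w(A(u,v))$.

Almost surely, $A$ defines a valid box on a finite sample from $\Omega$. This is because each of its instances belongs to a box of positive conditional probability, while invalid boxes have probability zero. Sampling from any bounded probability density $h$ therefore gives

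$$\iint Q(u,v)h(u)h(v)\le\alpha.$$

For $h=1$, the integral is also at least $\alpha$. So equality holds, and $W(u,v)$ is concentrated on $A(u,v)$ almost everywhere. Perturbing $h=1$ shows that $\int Q(u,v)\,dv=\alpha$ for almost all $u$, and that the kernel $\alpha-Q$ is positive semidefinite.

**Countably many steps.** A bounded positive semidefinite kernel has finite trace, since its averages over finite partitions have uniformly bounded trace. Its spectral decomposition gives a measurable map $\phi$ into a separable Hilbert space with

$$\alpha-Q(u,v)=\langle\phi(u),\phi(v)\rangle\quad\text{almost everywhere}.$$

The left side takes finitely many values. By continuity, all inner products between points in the support of the law of $\phi$ belong to this finite set, including the squared norms. Distinct points of the support are therefore uniformly separated.

Hence $\Omega$ consists, up to a null set, of countably many *steps* of positive measure, and $Q$ is a constant $Q_{ij}$ on each pair of steps. The identity $\|\phi_i-\phi_j\|^2=2Q_{ij}-Q_{ii}-Q_{jj}$ gives (b). By genericity, each step has one 1-type and each pair of steps has one kind.

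For $K_q$-freeness, each step must be independent. By (b), steps with the same 1-type are pairwise adjacent. So there are at most $q-1$ steps per 1-type, and this case is complete. From now on the axiom is transitivity.

**An inequality for rigid elements.** Call an element *rigid* if all its pairs are empty or forced. Replacing a rigid element by any valid box, whose members all inherit its outside arcs, preserves validity.

Suppose a rigid element of 1-type $c$ can be added to almost every sample, with pair values $a(u)$ satisfying $\int a=\alpha$. Let $h$ be a bounded probability density. Replace the element by a box from (9) holding a small fraction $\delta$ of all elements, and draw the others with density proportional to $1-\delta h$. The limiting mean value is

$$\alpha+\delta^2\Bigl(s_c-2\int ah+\iint Qhh\Bigr).$$

It cannot exceed $\alpha$, so

$$s_c\le2\int ah-\iint Qhh.\tag{10}$$

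**The inside of a step.** The internal kind of a step $i$ is not optional, since there are no optional triangles. Suppose it is forced. Then samples from $i$ are chains. No step has the optional kind with $i$, by the bound of two optional pairs per chain. No step has the mutual kind with $i$, since that would make $i$ internally mutual.

So almost every element of $i$ is rigid. Taking $h$ uniform on $i$ in (10) gives $s_c\le b_{cc}+\ell_{cc}$, contrary to (9). This proves (a). Likewise, a flat step without optional pairs would be rigid and would give $s_c\le b_{cc}$. This proves (c).

Next, the direction of single arcs between two steps is constant. Suppose $u\to v\to u'$ is possible, with $u,u'$ in one step and $v$ in the other. By (8), the first step is a clique, so $u$ and $u'$ have the same arcs to $v$, a contradiction. The direction thus depends only on $v$. By symmetry it depends only on $u$, so it is constant.

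**Finitely many steps.** Suppose there are infinitely many. By Ramsey's theorem, an infinite family of steps has one 1-type $c$, one internal kind, and one kind between its members. The last kind is not optional, and by (b) it is not mutual. So the family is either a chain of forced arcs or, again by (b), a family of pairwise unrelated cliques. In both cases, any fixed step has optional or mutual pairs with at most two members.

Pass to a subsequence of the family along which the sets to each fixed step are eventually constant. The limiting sets describe a rigid element. It can be added to almost every finite sample, because it behaves there like a late member of the family. Its values $a$ have integral $\alpha$ by bounded convergence.

Its value to every member equals the common value $\beta\in\{b_{cc},b_{cc}+\ell_{cc}\}$ between members. Let $h$ give equal mass to $N$ members. As $N\to\infty$, (10) gives $s_c\le\beta$, contrary to (9).

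The steps therefore form a finite template. It is sound because each of its blow-ups is sampled with positive probability. ∎

### 4.3. Deviating Elements and Pairs

Fix an optimal template $T$ and its vector $x$. A *row* $\tau$ specifies a 1-type and a nonempty set $A_j$ of compatible 2-types for each color $j$. It is *admissible* if adding one element with these sets to any blow-up of $T$ gives a valid box. Its *degree* is $\sum_jx_j\log w(A_j)$.

**Lemma 5.** *The vector $x$ is the only maximizer of $Q_T$. Every admissible row of degree at least $\alpha$ is the row $(T_{ij})_j$ of a color $i$.*

*Proof.* An admissible row $\tau$ can be made into a new color. Make it a clique color if it has a mutual pair, and flat otherwise. The extended template is sound. For transitivity, this follows from (8) and its consequence for mutual pairs. For graphs, a clique uses at most one element of a flat color.

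The vector $x$ also maximizes the extended form. So the degree of $\tau$ is at most $\alpha$. Suppose that it equals $\alpha$ and that $\tau$ is not the row of a color.

Write $\alpha-Q$ for the matrix with entries $\alpha-Q_{ij}$ on the extended template. It annihilates $x$, and its quadratic form is nonnegative on nonnegative vectors. For any vector $y$, one of $x\pm\delta y$ is nonnegative when $\delta$ is small. Hence the matrix is positive semidefinite.

Call two colors of the same 1-type *twins* if they are flat with an empty pair between them, or are clique colors with a mutual pair between them. By Lemma 4(b), $T$ has no twins.

Nor is $\tau$ a twin of a color $i$. Otherwise $2Q_{\tau i}=Q_{\tau\tau}+Q_{ii}$, and semidefiniteness gives $Q_{\tau j}=Q_{ij}$ for all $j$. The kinds then agree. The directions agree too: for clique colors this follows from mutuality, and for flat colors opposite directions would force an arc between $\tau$ and $i$. So $\tau$ would be the row of $i$.

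Now let $Q$ again denote the matrix of $T$, and let $Q_\tau$ be the row of values of $\tau$. The vector $(x,\alpha)$ shows that

$$\Delta=\det\begin{pmatrix}Q&-\mathbf 1\\ Q_\tau&-1\end{pmatrix}=0.$$

Both $\Delta$ and $\det Q$ are homogeneous integer polynomials in the parameters. We show that neither is the zero polynomial.

Treat the parameters as independent variables. Substitute $b_{cc}=1$, $\ell_{cc}=g_{cc}=-1$ and $r_{cc}=R$, and set all parameters with $c\ne d$ to zero. Since there are no twins, $R$ occurs only on the diagonal of $Q$, at the clique colors. Taking the coefficient of the highest possible power of $R$ deletes their rows and columns.

On the flat colors, $Q$ becomes the identity matrix. This proves that $\det Q$ is a nonzero polynomial, independently of any assumption on $\tau$.

The row $Q_\tau$ becomes the indicator of the set $S$ of flat colors that have the 1-type of $\tau$ and an empty pair with it. The remaining determinant is $|S|-1$. It is nonzero unless $S=\{i\}$.

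In that case $\tau$ is a clique color, because it is not a twin of $i$. So $\tau$ has no optional pairs, while $i$ has one by Lemma 4(c). Add $z$ to the parameter $g_{cd}$ of that pair. The row of $\tau$ is unchanged. The identity matrix becomes $I+zM$, where $M$ is nonnegative and has a nonzero row $i$. The determinant is now

$$\det(I+zM)\,\Bigl(\bigl((I+zM)^{-1}\mathbf 1\bigr)_i-1\Bigr)=-z\,(M\mathbf 1)_i+O(z^2).$$

Thus $\Delta$ is a nonzero polynomial, contradicting genericity. This proves the second claim.

Finally, $\alpha-Q$ is positive semidefinite on $T$. So any maximizer $x'$ satisfies $Qx'=\alpha\mathbf 1=Qx$. By genericity $\det Q\ne0$, and hence $x'=x$. ∎

**Lemma 6.** *Suppose every blow-up of $T$ stays valid when the set of one pair with colors $i,j$ is replaced by $\{\pi\}$. Then $\pi\in T_{ij}$.*

*Proof.* Suppose $\pi\notin T_{ij}$. Neither $i$ nor $j$ is a clique color, since elements of a clique color must have the same arcs to any third element.

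In a large blow-up with frequencies $x$, take disjoint sets $I$ and $I'$ of linear size, with colors $i$ and $j$. Add $\pi$ to the set of every pair in $I\times I'$. This raises the limiting mean value above $\alpha$. We obtain a contradiction by showing that the box is still valid.

A graph clique contains at most one element from each of $I$ and $I'$. It therefore uses at most one changed pair, and the hypothesis applies.

For transitivity, the hypothesis covers triples with at most one changed pair. A triple with two changed pairs has two unrelated elements in $I$, or two in $I'$. It can violate transitivity only if $T_{ij}\cup\{\pi\}$ permits arcs in both directions. There are two cases.

- If $T_{ij}$ permits one direction and $\pi$ contains the other, a single changed pair already forces an arc inside a flat color, by (8).
- If $T_{ij}$ permits no arc, then $\pi$ is mutual. But an element of a mutual pair has no optional pairs, contrary to Lemma 4(c).

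Both cases contradict the hypothesis, so the box is valid. ∎

*Proof of Theorem 2.* Openness was shown in Section 2.2. It remains to prove that our generic weighting is degree-stable.

Let $\mathcal T_N$ be the family of optimal templates with at most $N$ colors. It is nonempty for large $N$, by Lemma 4. Each member has maximum $\alpha$, attained only at a vector of full support, and its rows are distinct by Lemma 4(b). So the first condition of Definition 1 holds.

Suppose the second condition fails for every $\mathcal T_N$. Choose a valid box $C_N$ on $t\ge N$ elements, with all degrees at least $\alpha-1/N$, that no member of $\mathcal T_N$ colors.

By Lemma 4 and Proposition 1, along a subsequence there are an optimal template $T$ and partitions $(V_j)$ such that all but $o(t^2)$ pairs have exactly the set prescribed by $T$. By uniqueness in Lemma 5, $|V_j|/t\to x_j>0$.

Take any sequence of elements $v$. Pass to a subsequence along which the frequency of each set $C_N(v,y)$, for $y\in V_j$, converges. Let $A_j$ be the union of the sets with positive limiting frequency.

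The row $(A_j)$ is admissible. Indeed, given an instance of a blow-up extended by this row, choose the image of each blow-up element at random among the $\Omega(t)$ elements of its class that permit the required 2-type to $v$. With probability tending to one, the images are distinct and all their pairs have the sets of $T$.

This row has degree at least $\alpha$. By Lemma 5, it is the row of a color $i$. Since the degree of $v$ is at least $\alpha-o(1)$, it follows that $C_N(v,y)=T_{ij}$ for all but $o(t)$ elements $y\in V_j$.

The sequence was arbitrary, so every element $v$ has such a color $\sigma(v)$, with uniform error terms. For large $N$, any two elements $u,v$ can then be completed by random choice to any fixed blow-up of $T$, apart from the set of their own pair. Only finitely many triples $(i,j,\pi)$ need to be excluded, so Lemma 6 gives $C_N(u,v)\subseteq T_{\sigma(u)\sigma(v)}$ for all $u\neq v$. Thus $T$ colors $C_N$ for large $N$, a contradiction.

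The algorithmic claims follow from Theorem 1. ∎

## 5. The Axioms Alone are Sampling Liftable for All Positive Rational Weights

Theorem 1 also applies at weightings that are not generic.

**Theorem 3.** *Fix a positive rational $\lambda$. Transitive relations with weight $\lambda^{|E|}$ are sampling liftable, and their total weight has an FPRAS. The same holds for $K_q$-free graphs, for each fixed $q\ge3$.*

*Proof.* We use the Andrásfai–Erdős–Sós theorem [4]: a $K_q$-free graph on $t$ vertices with minimum degree greater than $\frac{3q-7}{3q-4}t$ is $(q-1)$-colorable.

**Graphs.** Take the template with $q-1$ flat colors and optional edges between different colors. Its maximum is $\alpha=\frac{q-2}{q-1}g$, attained only at the uniform vector. In a large valid box with all degrees at least $\alpha-\varepsilon$, the possible edges form a graph to which the quoted theorem applies, provided that $\varepsilon$ is small. This proves degree stability.

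For transitivity we first treat preorders. There is one 1-type, $r=2\ell$, and $b=0$.

**Preorders with $\lambda>1$.** The numbers $\lambda$ and $1+\lambda$ are multiplicatively independent, since a prime factor of the numerator of $1+\lambda$ divides neither the numerator nor the denominator of $\lambda$. By the Gelfond–Schneider theorem, a quotient of nonzero logarithms of algebraic numbers is rational or transcendental. So $g/\ell$ is transcendental.

Changing $b$ shifts all values equally and does not affect degree stability. We may therefore assume that $b,\ell,g$ satisfy no nonzero homogeneous integer polynomial. The four kinds have distinct values and (C) holds, so Lemma 4 applies.

If an optimal template has no clique color, the determinants of Lemma 5 do not involve $r$, and that proof is unchanged. If it has a clique color, Lemma 4(b) shows that this is its only color. Every other admissible row then has degree at most $b+\ell<b+2\ell$. So Lemma 5 holds in both cases, and the rest of Section 4 gives degree stability.

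**Preorders with $\lambda\le1$.** Take four flat colors, with optional arcs from $i$ to $i+1$ and forced arcs from $i$ to all $j\ge i+2$. Since $\ell\le0$ and $x_1x_2+x_2x_3+x_3x_4\le1/4$, we have $\alpha=g/2$. Every maximizer uses color 2 or color 3, and each of these alone is separating.

Consider a large valid box with all degrees at least $\alpha-\varepsilon$, for small $\varepsilon$. Its optional pairs form a triangle-free graph of minimum degree at least $0.49t$. This graph is bipartite, with sides $X$ and $Y$, and each element misses at most $0.02t$ elements of the other side. Every element has an optional pair, so the possible arcs form a strict partial order.

Let two elements have a common neighbor $y$ in the optional graph. By (8), they are comparable exactly when $y$ lies between them, and their arc is then forced. Any three elements of one side have a common neighbor. So incomparability is an equivalence relation on each side, with at most two classes.

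Call the classes $X_0,X_1$ and $Y_0,Y_1$, where $X_0$ and $Y_0$ are the larger ones. No element has arcs both to and from one class. The optional graph between $X_0$ and $Y_0$ is connected, so we may assume that all arcs between them go from $X_0$ to $Y_0$.

An element of $X_1$ and an element of $X_0$ have a common neighbor in $Y_0$, which lies between them. Hence $X_1$ is above $X_0$, and its arcs with $Y_0$ come from $Y_0$. Symmetrically, $Y_1$ is below $Y_0$, and its arcs with $X_0$ go to $X_0$. By (8), all arcs from $Y_1$ to $X_1$ are forced. Thus $Y_1,X_0,Y_0,X_1$ is the required coloring.

**Loops.** Adding all loops to a transitive relation gives a preorder. In the templates above, replace each flat color by two copies, one with a loop and one without. Keep the template with a single clique color unchanged, since all elements of its large blow-ups must have loops.

The new templates are sound, and colorings lift to them. Their maximizers project to the old ones, and separation is preserved because 2-types record loops. So transitive relations are degree-stable, and Theorem 1 applies. ∎

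## 6. Related Work

Lifted sampling began with the universal two-variable fragment [30] and was extended to $\mathbf C^2$ in [31]. Zou et al. [32] reduce the cost per sample to $O(n^2)$ arithmetic operations after one counting pass. These samplers compute exact weights of completions. We keep their two-variable sampler and the removal of one element at a time, but use an upper bound in place of those weights.

On the counting side, tractable extensions include a tree axiom [29], a linear order axiom [28], and the conjunction of symmetry and transitivity [13]. Axioms on two relations can make counting hard [18]. Koponen [16] studies the limiting behavior of MLNs. To our knowledge, no exact lifted sampler has been published for two-variable MLNs under a general transitivity or clique axiom.

The closest algorithms concern a single type of element. Jenssen, Perkins, Potukuchi and Simkin [11] sample weighted triangle-free graphs approximately, including at vanishing densities that we do not treat. Kozieł and Sulkowska [17] give a Markov chain whose distribution converges to the uniform one on partial orders.

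Our recursion is modelled on the enumeration of partial orders by Kleitman and Rothschild [14], which bounds atypical structures by deleting elements. The typical structure of clique-free graphs was determined in [15]. Layered phases of partial orders were studied by Dhar [7] and by Prömel, Steger and Taraz [23]. General hereditary classes are treated in [2, 22], and our boxes correspond to the templates of [9, 27]. The term degree stability comes from extremal combinatorics; see Liu, Mubayi and Reiher [20].

Several other ingredients are borrowed. The choice of pivots is an entropy argument of the kind used in [24, 26]. Lemma 1 uses exhaustive sampling [5]. Accepting one description per object follows Karp and Luby [12], and sampling against recursive upper bounds follows Huber [10]. The use of optimality conditions of a quadratic form goes back to Motzkin and Straus [21].

## 7. Conclusion and Future Work

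Degree stability suffices for exact lifted sampling from a universal sentence over unary and binary predicates, however many variables it has. This covers two-variable Markov logic with a forbidden clique for almost all weights, and with transitivity for almost all weights satisfying (C).

Several limits remain. Theorem 2 leaves out a set of measure zero, which may contain natural networks with tied parameters. Its good rational weightings are dense, but a small change of weights need not produce a nearby distribution when $n$ is large. When (C) fails, our argument does not exclude long chains, and ordered templates may be needed. We also do not treat existential or counting quantifiers together with these axioms.

Finally, Lemma 2 is proved by compactness. We obtain a polynomial for each fixed sentence and weighting, but no explicit bound on its degree, and we make no claim of practical efficiency. A quantitative form of that lemma would be the first step toward an implementation.
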